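\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\title{Common-Noise Stability and Chaos in Diffusion Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler maps a noise path to a sample. Generative policies
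reuse one noise path at many states, and separately trained models are
compared on the same seed, but the usual guarantees concern only the law
of the output. We study the map itself for arbitrary targets in the unit
ball of $\R^d$. We prove that it is H\"older stable: a Wasserstein
perturbation of the target, or an $L^2$ score error, of size
$\varepsilon$ moves the output by at most $C\varepsilon^{c/\sqrt d}$ in
expectation, apart from the final denoising error. The constants are
absolute, no density or Lipschitz score is required, and $d$ may be
replaced by the doubling dimension of the support. We also prove that
stretched-exponential accuracy is necessary. There are two targets whose
log-likelihood ratio is everywhere at most $\exp(-d^{c})$ in absolute
value, and whose exact samplers, run on the same noise, end a constant
distance apart with probability $0.9$. The worst-case accuracy needed to
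reproduce a sample is therefore $\exp(-d^{\Theta(1)})$.
\end{abstract}

\section{Introduction}
Diffusion models generate a sample by solving a stochastic differential
equation (SDE) driven by a random seed. Their theory shows that a small
score error gives a small error in distribution, under minimal
assumptions on the target \citep{Chen2023,Benton2024}. Some uses of these
models need more. The robust actor--critic method of \citet{Huang2026}
evaluates a diffusion policy with one bank of seeds shared by all states.
Its critic bound assumes that the action $A(x,\zeta)$ produced at state
$x$ from seed $\zeta$ has a mean-square Lipschitz constant $L_\pi$ that
does not depend on the sample sizes. The bound on $L_\pi$ verified there
depends on the network, the time cutoff and the mesh. In image generation,
separately trained models often return nearly the same image from the same
seed \citep{Kadkhodaie2024,Zhang2024}.

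Both cases raise the same question: does closeness of the targets, or
statistical accuracy of the scores, force samplers with a common seed to
agree? Without structural assumptions, the drift is expansive, and
Gr\"onwall's inequality loses a factor exponential in the inverse cutoff.
For targets at Wasserstein distance $\varepsilon$, this gives only the
modulus $\sqrt{d/\log(1/\varepsilon)}$. We show that the true modulus is a
power of $\varepsilon$ for every bounded target. We also show that in high
dimension the sampler can be chaotic, even with exact scores.

\subsection{Contributions}
\begin{itemize}
\item We prove H\"older stability with exponent $c/\sqrt k$, where $k$ is
the doubling dimension of the support (Theorem~\ref{thm:stable}). The
bound covers changes of the target, learned scores and time
discretization. Its constants do not depend on the cutoff, the
architecture or the ambient dimension.
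\item We construct targets at total variation distance at most
$\exp(-d^c)$ whose common-noise samples are far apart
(Theorem~\ref{thm:chaos}). Thus no bound of the form
$\mathrm{poly}(d)\,\varepsilon^{\vartheta}$ with fixed $\vartheta>0$ is
possible. The constant $L_\pi$ can be of order $\exp(d^c)$ even when the
log-density of the policy is $1$-Lipschitz in the state
(Corollary~\ref{cor:policy}).
\end{itemize}

\subsection{Related work}
\paragraph{Diffusion guarantees.}
\citet{Chen2023} and \citet{Benton2024} control the output law through
Girsanov's theorem, and \citet{Potaptchik2025} obtain rates in the
intrinsic dimension. These arguments do not compare outputs on one seed.
\citet{DeBortoli2022} compares trajectories for compactly supported
targets, with constants exponential in the inverse cutoff.
\citet{Stephanovitch2026} obtains Lipschitz estimates under structural
conditions on the target.

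\paragraph{Common-noise couplings.}
The reverse diffusion is a time change of the stochastic localization of
\citet{Eldan2013}; see \citet{Montanari2023}. Closest to our question,
\citet{Alberts2025} define a distance by running two localizations with
one Brownian motion, and show that it induces the Wasserstein topology on
a compact set. Theorems~\ref{thm:stable} and~\ref{thm:chaos} bound the
modulus of this equivalence from both sides. \citet{Klartag2025} use the
same coupling for tilts of a log-concave measure. The disorder chaos of
\citet{AMS2022} concerns targets that are far apart in Wasserstein
distance, whereas ours are nearly identical.

\paragraph{Stability of transport maps.}
Optimal transport maps are H\"older stable over compactly supported
targets \citep{Delalande2023}, and \citet{OpenAI2026} identifies the sharp
exponent $1/3$ for a uniform source on a convex body. Stability of the
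probability-flow map is known under regularity assumptions
\citep{Chewi2025}. We know of no earlier H\"older bound for diffusion
samplers with general targets.

\subsection{Paper organization}
Section~\ref{sec:prelim} fixes notation and recalls the localization form
of the sampler. Section~\ref{sec:method} defines fitted samplers and
constructs the sensitive targets. Section~\ref{sec:theory} states the
results, and Section~\ref{sec:conclusion} lists what remains open. All
proofs appear in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean,
operator and Frobenius norms, and $\mathbb B$ for the closed unit ball of
$\R^d$. The symbols $W_p$, $\TV$ and $\KL$ denote Wasserstein distance,
total variation distance and Kullback--Leibler divergence. Joint cumulant
tensors are written $\kappa(\cdot,\ldots,\cdot)$; with three arguments this
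is the joint central moment. In bounds, $c$ and $C$ are positive absolute
constants that may change between occurrences.

\subsection{Diffusion models}
Let $P$ have bounded support. For $t\ge0$ and $y\in\R^d$, put
\[
P_{t,y}(dx)\propto\exp\bigl(\ip xy-t|x|^2/2\bigr)P(dx).
\]
Its mean is the denoiser $m^P(t,y)$, and its covariance is
$\Sigma^P(t,y)=\nabla_ym^P(t,y)$. If $P(\mathbb B)=1$, then $m^P(t,\cdot)$
is $1$-Lipschitz.

\paragraph{Backward SDE.}
The seed is a standard Brownian motion $\zeta$ with filtration $(\F_t)$.
The exact sampler is
\begin{equation}\label{eq:sde}
dY^P_t=m^P(t,Y^P_t)\,dt+d\zeta_t,\qquad Y^P_0=0,\qquad
X^P=\lim_{t\to\infty}Y^P_t/t.
\end{equation}
This is the reversal of the Ornstein--Uhlenbeck process with drift $-y/2$,
with forward time $\tau$ replaced by $t=1/(e^\tau-1)$ and space multiplied
by $\sqrt{t(1+t)}$. The change of variables does not involve $P$, so a
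common seed has the same meaning in both forms. By translation and
Brownian scaling, any bounded action set reduces to $\mathbb B$.

\paragraph{Localization identities.}
Write $m_t$ and $\Sigma_t$ for the values along $Y=Y^P$. We use three
standard facts \citep{Eldan2013,AM2022}.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item $X^P\sim P$, and $B_t=Y_t-tX^P$ is a Brownian motion independent of
$X^P$. The law of $X^P$ given $\F_t$ is $P_{t,Y_t}$.
\item For bounded $\phi$, the process $\int\phi\,dP_{t,Y_t}$ is a
martingale whose diffusion vector is the posterior covariance
$\Cov(\phi,X)$. Moreover, $dm_t=\Sigma_td\zeta_t$ and
$d\Sigma_t=\kappa(X,X,X)\,d\zeta_t-\Sigma_t^2dt$.
\item The path likelihood on $[0,T]$ depends only on the endpoint. Hence
\[
\tfrac12\E\int_0^T|m^P-m^Q|^2(t,Y_t^P)\,dt
=\KL(Y_T^P\Vert Y_T^Q)\le\tfrac T2W_2^2(P,Q).
\]
\end{enumerate}

\section{Methodology}\label{sec:method}
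\subsection{Fitted samplers}
A \emph{fitted sampler} consists of a horizon $T$, a nonanticipating path
functional $\widehat m_t$ with values in $\mathbb B$, and an output
functional $g$ with values in $\mathbb B$. It returns
$\widehat X=g(\widehat Y)$, where $\widehat Y$ is an adapted solution of
\[
d\widehat Y_t=\widehat m_t(\widehat Y)\,dt+d\zeta_t,\qquad
\widehat Y_0=0,\quad 0\le t\le T.
\]
Its errors are measured on noised data, that is, along $Y=Y^P$:
\begin{equation}\label{eq:errors}
\varepsilon^2=\E\int_0^T|\widehat m_t(Y)-m_t|^2dt,\qquad
\eta=\E|g(Y)-X^P|.
\end{equation}
Under the time change above, $\varepsilon^2$ is the usual time-integrated
squared score error. Projecting a denoiser onto $\mathbb B$ does not
increase either error. Finite samplers are included by freezing a learned
denoiser between grid points. Since $m_t$ is a martingale with
$|m_t|\le1$, the quantity $\varepsilon^2$ is then at most the
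step-weighted squared error at the grid points plus the largest step.

\subsection{A sensitive pair of targets}\label{sec:construction}
Let $b$ be a large absolute integer, fixed in
Appendix~\ref{app:amplify}, and let $D$ be a large power of $4$. Set
\[
n=D^b,\qquad\beta=n^{-1/120},\qquad\varepsilon_0=2^{-\sqrt D/2},\qquad
N_\ell=20\lceil e^\ell\rceil\quad(0\le\ell<D).
\]

\paragraph{Atoms and labels.}
Random sign vectors, Hoeffding's inequality and a union bound give atoms
$x_c\in\R^{d_0}$ and labels $z_c\in\R^q$, $1\le c\le N_{D-1}$, with
$d_0\le CDn^2$, $q\le CD^5$ and
\begin{equation}\label{eq:coherence}
|x_c|^2=D,\quad|z_c|=1,\quad
|\ip{x_c}{x_{c'}}|\le\frac Dn,\quad
|\ip{z_c}{z_{c'}}|\le\frac1{32D^2}\qquad(c\ne c').
\end{equation}

\paragraph{Weakly coupled blocks.}
Let $H$ be the normalized Sylvester--Hadamard matrix of order $n$. It is
symmetric and orthogonal, with entries $\pm n^{-1/2}$. Let
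$O_1,\ldots,O_n$ be orthogonal $q\times q$ matrices. Draw a hidden field
\[
h=(h_1,\ldots,h_n)\sim N(0,\Lambda),\qquad\Lambda=\beta(I+H/2)\otimes I_q .
\]
Block $i$ has class $\ell(i)=i\bmod D$. Given $h$, draw
$X_1,\ldots,X_n$ independently with
\[
\Pr(X_i=x_c\mid h)\propto\exp\ip{O_iz_c}{h_i},\qquad c\le N_{\ell(i)},
\]
and put $Z_i=O_iz_c$ when $X_i=x_c$. Let $P_0$ be the law of
$X=(X_1,\ldots,X_n)$. Writing $x_{i,c}$ for $x_c$ placed in block $i$,
define
\[
Q_0(dx)\propto e^{\varepsilon_0\ip\theta x}P_0(dx),\qquad
\theta=n^{-1/2}\sum_{i:\,\ell(i)=0}x_{i,1},\qquad|\theta|=1.
\]

Informally, each block is a random energy model \citep{Derrida1981}. A
block of class $\ell$ selects its atom near time $2\ell/D$, so many
blocks are undecided at every time in $[0,1]$. A perturbation spread over
many undecided blocks concentrates on a few of them, which increases its
Euclidean norm. The Hadamard coupling then spreads it over the next
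undecided blocks, and the cycle repeats.

\section{Theoretical guarantees}\label{sec:theory}
We first give one lemma for each direction and then state the main
results. The positive results use only the following condition.

\begin{assumption}[Bounded support]\label{ass:support}
The support $\mathcal S$ of $P$ lies in $\mathbb B$. For some $k\ge1$, the
intersection of $\mathcal S$ with any ball centered in $\mathcal S$ can be
covered by at most $2^k$ balls of half the radius centered in $\mathcal S$.
\end{assumption}

\begin{remark}
By a volume comparison, every law on $\mathbb B$ satisfies
Assumption~\ref{ass:support} with $k=3d$.
\end{remark}

\begin{lemma}[Accumulated expansion]\label{lem:cov}
Under Assumption~\ref{ass:support}, let $J\ge1$ be an integer and
$T=2^Jk$. With probability at least $1-3e^{-J}$,
\[
\int_0^T\|\Sigma_t\|_F\,dt\le C\sqrt k\,J .
\]
Moreover, $\E|m_T-X^P|\le C2^{-J/3}$.
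\end{lemma}

\begin{lemma}[Amplification]\label{lem:amplify}
There is an absolute $b$ such that, for all large $D$ and a suitable choice
of $O_1,\ldots,O_n$, the targets of Section~\ref{sec:construction} satisfy
$\Pr(X^{P_0}\ne X^{Q_0})\ge n^{-2}$.
\end{lemma}

\begin{theorem}[H\"older stability]\label{thm:stable}
There are absolute constants $c,C>0$ with the following properties. Let
$P$ satisfy Assumption~\ref{ass:support}, and run all samplers on the same
seed.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Every fitted sampler with errors \eqref{eq:errors} satisfies
\[
\E|\widehat X-X^P|\le C\varepsilon^{c/\sqrt k}+5\eta .
\]
\item Every probability measure $Q$ on $\mathbb B$ satisfies
\[
\E|X^Q-X^P|\le C\,W_1(P,Q)^{c/\sqrt k}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Chaos]\label{thm:chaos}
There is an absolute $c>0$ such that, for every sufficiently large $d$,
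there are probability measures $P,Q$ on $\mathbb B\subset\R^d$ with
\[
\Bigl|\log\frac{dQ}{dP}\Bigr|\le\exp(-d^c)\quad\text{everywhere},\qquad
\Pr\bigl(|X^P-X^Q|\ge\tfrac12\bigr)\ge0.9 .
\]
\end{theorem}

\begin{corollary}[Reproducibility and policy regularity]\label{cor:policy}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Let $\varepsilon_d$ be the infimum of $\TV(P,Q)$ over laws on
$\mathbb B$ with $\E|X^P-X^Q|\ge1/4$. For large $d$,
\[
\exp(-C\sqrt d)\le\varepsilon_d\le\exp(-d^c).
\]
\item Suppose each $\pi(\cdot\mid x)$ satisfies
Assumption~\ref{ass:support}, and $x\mapsto\pi(\cdot\mid x)$ is
$L$-Lipschitz in $W_1$. Let $A(x,\zeta)$ and $A'(x',\zeta)$ be the outputs
of fitted samplers, possibly trained separately, whose errors at these
states are at most $\varepsilon$ and $\eta$. Then
\[
\E|A(x,\zeta)-A'(x',\zeta)|
\le C(L|x-x'|)^{c/\sqrt k}+C\varepsilon^{c/\sqrt k}+10\eta .
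\]
\item For large $d$, there is a policy with states in $[0,1]$, actions in
$\mathbb B$ and $|\log[d\pi(\cdot\mid x)/d\pi(\cdot\mid x')]|\le|x-x'|$
whose exact sampler satisfies
\[
\sup_{x>0}\frac{\E|A(x,\zeta)-A(0,\zeta)|}{x}\ge\tfrac15\exp(d^c).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The targets in Theorem~\ref{thm:chaos} cannot be distinguished from
polynomially many samples. Other common-noise schemes couple every pair of
laws on a finite set with disagreement probability at most $2\TV(P,Q)$
\citep{Angel2019}, so the instability is caused by the diffusion.
Corollary~\ref{cor:policy}(ii) holds in mean for each pair of states. It
does not supply the pathwise Lipschitz bound assumed by \citet{Huang2026},
and part (iii) shows how large such a bound may have to be.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Statistical accuracy alone makes a diffusion sampler reproducible, with a
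H\"older exponent governed by the square root of the intrinsic dimension.
In the worst case, the required accuracy is stretched-exponentially small
in the dimension. The power $c$ in Theorem~\ref{thm:chaos} is small and has
not been optimized, and we do not know whether $1/2$ is the correct power.
The results leave open a dimension-free H\"older exponent with a
superpolynomial constant. They also do not cover the deterministic
probability flow.

\appendix
\section*{Appendix}
Appendices~\ref{app:cov} and~\ref{app:amplify} prove Lemmas~\ref{lem:cov}
and~\ref{lem:amplify}. Appendix~\ref{app:main} derives the theorems and
the corollary. The standard tools (T1)--(T6) are stated in
Appendix~\ref{app:tools}.

\section{Proof of Lemma~\ref{lem:cov}}\label{app:cov}
Assume that $P$ is not a point mass, since that case is trivial. Write
$X=X^P$, and put $t_0=0$, $t_j=2^jk$, $I_j=[t_{j-1},t_j]$ and
\[
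V_j=\sup_{t\in I_j}\int|x-X|^2P_{t,Y_t}(dx),\qquad1\le j\le J .
\]
We first bound these posterior radii jointly over all scales. We then use
the fact that $\|\Sigma_t\|_F^2$ is the rate at which posterior variance is
spent.

\begin{lemma}\label{lem:radii}
With probability at least $1-2e^{-J}$, we have $\sum_{j\le J}t_jV_j\le CkJ$.
\end{lemma}
\begin{proof}
\emph{The noise.} Condition on $X$. For fixed $j$, put
$u=u(x)=\sqrt{t_j}\,|x-X|$ and
\[
\Psi_j(v)=\sup_{x\in\mathcal S}
\frac{(|\ip v{x-X}|-u^2/64)_+}{u+\sqrt k},\qquad
\xi_j=\sup_{t\le t_j}\Psi_j(B_t).
\]
For $l\ge0$, let
$S_l=(2^l\sqrt k)^{-1}\sup\{|\ip{B_{t_j}}{x-X}|:x\in\mathcal S,\ u\le2^l\sqrt k\}$.
By (T1), $\E S_l\le C\sqrt k$, and $S_l$ has a standard sub-Gaussian upper
tail about its mean. Splitting into dyadic shells of $u$ gives
\[
\Psi_j(B_{t_j})^2\le S_0^2+4\sum_{l\ge1}\bigl(S_l-2^l\sqrt k/256\bigr)_+^2 .
\]
The right side has expectation at most $Ck$. Since $\Psi_j$ is convex and
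nonnegative, Doob's inequality gives $\E\xi_j^2\le Ck$.

A Cameron--Martin shift $\varphi$ of $B$ changes $\xi_j$ by at most
\[
t_j^{-1/2}\sup_{t\le t_j}|\varphi_t|
\le\sum_{i\le j}2^{(i-j)/2}\|\dot\varphi\|_{L^2(I_i)} .
\]
By Young's convolution inequality, $(\sum_j\xi_j^2)^{1/2}$ is
$4$-Lipschitz along such shifts. Thus (T1) gives $\sum_j\xi_j^2\le CkJ$
with probability at least $1-e^{-J}$.

\emph{The posterior.} By (L1), $P_{t,Y_t}(dx)$ is proportional to
$\exp(\ip{B_t}{x-X}-t|x-X|^2/2)P(dx)$. Put $R_j=17\xi_j^2+k$, so that
$|\ip{B_t}{x-X}|\le u^2/32+R_j$ for $t\le t_j$. For $j\ge2$ and
$t\in I_j$, the exponent therefore lies between $-u^2-R_j$ and
$-7u^2/32+R_j$. Define the nonnegative, nondecreasing function
\[
\Phi(s)=-\log\int e^{-s|x-X|^2}P(dx).
\]
Jensen's inequality yields
\[
\frac1{16}\int u^2\,dP_{t,Y_t}\le\log\int e^{u^2/16}\,dP_{t,Y_t}
\le2R_j+\Phi(t_j)-\Phi(t_j/8).
\]
The differences telescope, and $t_1V_1\le8k$. Hence
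$\sum_jt_jV_j\le8k+32\sum_jR_j+48\Phi(T)$.

\emph{The local mass.} Partition $\mathcal S$ into at most $2^{k(J/2+2)}$
cells of diameter at most $2\sqrt{k/T}$. If $\mathcal C$ is the cell
containing $X$, then $e^{\Phi(T)}\le e^{4k}/P(\mathcal C)$. Therefore
$\E e^{\Phi(T)}\le e^{4k}2^{k(J/2+2)}$. By Markov's inequality,
$\Phi(T)\le CkJ$ with probability at least $1-e^{-J}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
For $t\in I_j$, let $v_j(t)=\sup_{t_{j-1}\le s\le t}\tr\Sigma_s$. This
process is adapted and nondecreasing, and $0<v_j(t)\le V_j$. Put
$G_j=\int_{I_j}\|\Sigma_s\|_F^2/v_j(s)\,ds$. By (L1) and (L2),
$\E[\int_t^\infty\|\Sigma_s\|_F^2ds\mid\F_t]=\tr\Sigma_t$. Consequently,
\[
\E\Bigl[\int_t^{t_j}\frac{\|\Sigma_s\|_F^2}{v_j(s)}\,ds\Bigm|\F_t\Bigr]\le1,
\qquad t\in I_j .
\]
We apply Khasminskii's argument. Writing $G_j^r$ as an ordered integral and
conditioning successively gives $\E[G_j^r\mid\F_{t_{j-1}}]\le r!$, so
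$\E[e^{G_j/2}\mid\F_{t_{j-1}}]\le2$. It follows that
$\Pr(\sum_jG_j>4J)\le2^Je^{-2J}\le e^{-J}$. Outside this event and the
exceptional event of Lemma~\ref{lem:radii}, Cauchy--Schwarz gives
\[
\int_0^T\|\Sigma_t\|_Fdt\le\sum_j\sqrt{t_jV_jG_j}
\le\sqrt{CkJ}\,\sqrt{4J}.
\]
Finally, $|m_T-X|^2\le V_J\le CJ2^{-J}$ with probability at least
$1-2e^{-J}$, and $|m_T-X|\le2$ always. This proves the second claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:amplify}}\label{app:amplify}
Lemmas~\ref{lem:moments} and~\ref{lem:renewal} give posterior estimates.
Lemmas~\ref{lem:bridge} and~\ref{lem:spread} show that a perturbation
spread over undecided blocks must soon grow.
Lemmas~\ref{lem:active}--\ref{lem:label} show that the coupling spreads any
perturbation that is still fluctuating. The passage from a small process
to a small diffusion coefficient is in the spirit of \citet{Norris1986}.

\paragraph{Conventions.}
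Take the $O_i$ independent and Haar distributed, and include them in
$\F_0$. It suffices to prove the bound on average over them. The symbol $K$
denotes a quantity at most $D^C$, where $C$ \emph{does not depend on $b$}.
We take $b\ge100$ and $D$ large in terms of $b$. In particular,
$\log(2nd_0)\le D$.

All support points have the same norm, so the posterior of $P_0$ depends
only on $y$. Write $m(y)$ and $\Sigma(y)$ for its mean and covariance, and
$p_{i,c}$ for the posterior probability that $X_i=x_c$. Let $\nu$ be the
posterior law of $h$. A superscript $h$ denotes the posterior given $h$.
This is a product measure with weights
\[
\pi^h_{i,c}\propto\exp\bigl(\ip{x_c}{y_i}+\ip{O_iz_c}{h_i}\bigr).
\]
A superscript $0$ means $h=0$.

Let $Y=Y^{P_0}$ and $Y'=Y^{Q_0}+\varepsilon_0\theta$. Both solve
$dY=m(Y)dt+d\zeta$. Define
\begin{align*}
\delta_t&=Y'_t-Y_t,&\mu_t&=m(Y'_t)-m(Y_t),&\Xi_t&=\Sigma(Y_t')-\Sigma(Y_t),\\
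f_t&=|\delta_t|,&\chi_t&=\E_{Y'_t}Z-\E_{Y_t}Z,&
\Theta_t&=\Cov_{Y'_t}(Z,X)-\Cov_{Y_t}(Z,X).
\end{align*}
Then $\dot\delta=\mu$, $d\mu=\Xi\,d\zeta$ and $d\chi=\Theta\,d\zeta$. Since
$m$ is a monotone map, $f_t$ is nondecreasing, and $f_0=\varepsilon_0$. Set
\[
w=D^{-1/2},\qquad\mathcal C=\{f_2\le1/n\},\qquad
\E_*[\,\cdot\,]=\E[\,\cdot\,\mathbf 1_{\mathcal C}].
\]
We shall prove that $\mathcal C$ is unlikely. Finally, put
$G=\ip\delta X$ and $G_i=\ip{\delta_i}{X_i}$, where $\delta_i$ is block $i$
of $\delta$, and let $U$ have blocks $U_i=(X_i,Z_i)$.

The first lemma uses the Gaussian decomposition of \citet{BB2019}.

\begin{lemma}\label{lem:moments}
At every $y$, the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\Var_\nu F\le2\beta\,\E_\nu|\nabla F|^2$ for smooth $F$, and
$\|\Cov_\nu(h)-\Lambda\|\le C\beta^2$.
\item $\Var F\le2\E_\nu\Var^hF$ for every function $F$ of $X$. In particular,
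$\E_\nu\Sigma^h\preceq\Sigma\preceq2\E_\nu\Sigma^h\preceq2DI$.
\item With one, two or three copies of $U$,
$\|\kappa(F,U,\ldots,U)\|_F^2\le K\Var F$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Hessian of $-\log\nu$ differs from $\Lambda^{-1}$ by a block-diagonal
matrix. Each block is a difference of two covariance matrices of the unit
vector $Z_i$, so it has norm at most one. Since
$\beta I/2\preceq\Lambda\preceq3\beta I/2$, (T3) gives (i). Next,
$|\nabla_h\E^hF|^2=|\Cov^h(F,Z)|^2\le\Var^hF$. The law of total variance
and (i) give (ii).

For (iii), consider the Appell tensors
$\mathcal A_r(u)=\nabla_a^r\bigl(e^{\ip au}/\E e^{\ip aU}\bigr)|_{a=0}$.
For $r\ge1$, $\mathcal A_r(U)$ is centered, and the cumulant with $r$
copies of $U$ equals $\Cov(F,\mathcal A_r(U))$. It thus suffices to show
$\E\ip A{\mathcal A_r(U)}^2\le K\|A\|_F^2$ for symmetric tensors $A$. This
is clear for $r=0$. Resampling block $i$ adds to $U$ a vector $e$ supported
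in that block, with $|e|\le4\sqrt D$. The resulting change is
\[
\sum_{j=1}^r\binom rj\ip A{e^{\otimes j}\otimes\mathcal A_{r-j}(U)} .
\]
Its square is at most $K\sum_j\sum_a\ip{A_a}{\mathcal A_{r-j}(U)}^2$, where
$A_a$ ranges over the slices obtained by fixing $j$ indices in block $i$.
Summing over $i$, the claim follows from (ii), (T4) and induction on $r$.
\end{proof}

Derivatives in $y$ of posterior cumulants are higher cumulants. Hence
Lemma~\ref{lem:moments} and Taylor's formula give $\dot f\le2Df$ and
\begin{gather}
|\mu|+\|\Xi\|_F+\|\Theta\|_F\le Kf,\label{eq:first}\\
|\mu-\Sigma\delta|+\|\Xi-\kappa(X,X,G)\|_F+\|\Theta-\kappa(Z,X,G)\|_F\le Kf^2.
\label{eq:second}
\end{gather}
Likewise, $\kappa(X,X,X)$ changes by at most $Kf$ in Frobenius norm between
$Y$ and $Y'$, and $\|\kappa(X,X,X)\|_F^2\le K\tr\Sigma\le Kn$. For
$0\le s-t\le1/(4D)$ we have $f_s\le2f_t$, so (L2) gives
\begin{equation}\label{eq:continuity}
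\E[\|\Xi_s-\Xi_t\|_F^2\mid\F_t]\le K(s-t)f_t^2,\qquad
\E\|\Sigma_s-\Sigma_t\|_F^2\le Kn(s-t).
\end{equation}

\begin{lemma}\label{lem:renewal}
For every $t\ge0$, $\E\tr(\Sigma_t\Sigma_{t+w})\le1$.
\end{lemma}
\begin{proof}
Fix $i,c$ and let $p=p_{i,c}$. By \eqref{eq:coherence}, the diffusion vector
of the martingale $p$ has component at least $\sqrt D\,p(1-p)/2$ along
$x_{i,c}$. The function $\psi=\sqrt{p(1-p)}$ has second derivative
$-1/(4\psi^3)$, so its drift is at most $-D\psi/32$. Thus
$\E[\psi_{t+w}\mid\F_t]\le e^{-\sqrt D/32}$. By \eqref{eq:coherence} again,
$x_{i,c}^\top\Sigma x_{i,c}\le2D^2(\psi^2+n^{-2})$.
Lemma~\ref{lem:moments}(ii) gives
$\Sigma_t\preceq2\sum_{i,c}p_{i,c}(t)\,x_{i,c}x_{i,c}^\top$. The expectation
is therefore at most $4nD^2(e^{-\sqrt D/32}+n^{-2})\le1$.
\end{proof}

The trace in the next lemma can be as large as $\sqrt n\,f_t$. When it is,
$f$ must grow by a polynomial factor within time $w$.

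\begin{lemma}\label{lem:bridge}
Let $t\le3/2$, and let $A$ be an $\F_t$-measurable matrix with $\|A\|\le1$.
Then
\[
\E_*\frac{|\tr(A\Sigma_t^{3/2}\Xi_t)|}{f_{t+w}}\le Kn^{3/8}.
\]
\end{lemma}
\begin{proof}
Put $\Delta=n^{-1/4}$ and $t'=t+\Delta$. Let
$\varphi(s)=\pi^{-1}\sqrt{2\Delta}\sin(\pi(s-t)/\Delta)$ on $[t,t']$, and
$\varphi=0$ elsewhere. Then $\int\dot\varphi^2=1$ and
$a:=\int\varphi=2\sqrt2\,\pi^{-2}\Delta^{3/2}$. By (L1),
\[
g=\int\dot\varphi\,dY=\int\dot\varphi\,dB
\]
is a standard Gaussian vector independent of the rotations and the path
$Y-g\varphi$. This path agrees with $Y$ outside $(t,t')$. Define
\[
u=\Sigma_t^{1/2}A^\top g,\qquad N_s=\ip u{\mu_s}\quad(s\ge t').
\]
Then $N$ is a martingale and $\E|u|^2\le nD$.

\emph{Step 1: $N_{t+w}$ is small.} On $\mathcal C$, \eqref{eq:second} gives
$|N_{t+w}|/f_{t+w}\le|\Sigma_{t+w}u|+K|u|/n$. By independence and
Lemma~\ref{lem:renewal},
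$\E|\Sigma_{t+w}u|^2\le\E\tr(\Sigma_t\Sigma_{t+w}^2)\le2D$. Hence
$\E_*|N_{t+w}|/f_{t+w}\le K$.

\emph{Step 2: $N$ moves little.} For $s\ge t'$, write
$\mathsf K(v)=\kappa(X,X,\ip vX)$ at $Y_s$. Symmetry of cumulants gives
$\mathsf K(v)v'=\mathsf K(v')v$. If $f_s\le1/n$, then \eqref{eq:second} yields
\[
|\Xi_su|/f_s\le\|\mathsf K(u)\|+K|u|/n .
\]
Write $\mathsf K(u)=\sum_jg_j\mathsf K_j$. The matrices $\mathsf K_j$ are
independent of $g$. By Lemma~\ref{lem:moments}, for every $v$,
\[
\sum_j|\mathsf K_jv|^2=\|\mathsf K(v)\Sigma_t^{1/2}A^\top\|_F^2\le K|v|^2 .
\]
Thus (T5) gives $\E\|\mathsf K(u)\|^2\le K$. The martingale
$\widetilde N_s=\int_{t'}^s\mathbf 1\{f_r\le1/n\}f_r^{-1}dN_r$ therefore
satisfies $\E\sup_{s\le t+w}\widetilde N_s^2\le K$. Since $f$ is
nondecreasing, integration by parts gives
$|N_{t+w}-N_{t'}|\le2f_{t+w}\sup_{s\le t+w}|\widetilde N_s|$ on
$\mathcal C$. With Step~1, we obtain
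\begin{equation}\label{eq:Nsmall}
\E_*|N_{t'}|/f_{t+w}\le K .
\end{equation}

\emph{Step 3: $N_{t'}$ approximates the trace.} Condition on the rotations
and on $Y-g\varphi$. The equation $\dot\delta=m(Y+\delta)-m(Y)$ makes
$\delta$ a smooth function of $g$. Its Jacobian solves
$\dot{\mathcal J}_s=\Sigma(Y_s')\mathcal J_s+\varphi(s)\Xi_s$ with
$\mathcal J_t=0$. By \eqref{eq:first} and \eqref{eq:continuity},
\begin{equation}\label{eq:jacobian}
\|\mathcal J_{t'}\|_F\le Kaf_t,\qquad
\E\bigl[\|\mathcal J_{t'}-a\Xi_t\|_F/f_t\bigr]\le Ka\sqrt\Delta .
\end{equation}
We have $N_{t'}=\ip g{V(g)}$ with $V=A\Sigma_t^{1/2}\mu_{t'}$. Since
$Y_{t'}$ does not depend on $g$,
$\nabla V=A\Sigma_t^{1/2}\Sigma(Y'_{t'})\mathcal J_{t'}$. Both $|V|$ and
$\|\nabla V\|_F$ are at most $Kf_t$, so (T6) gives
$\E|N_{t'}-\tr\nabla V|/f_t\le K$. Moreover,
\[
|\tr\nabla V-a\tr(A\Sigma_t^{3/2}\Xi_t)|
\le K\|\Sigma(Y'_{t'})-\Sigma_t\|_F\|\mathcal J_{t'}\|_F
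+K\sqrt n\,\|\mathcal J_{t'}-a\Xi_t\|_F .
\]
By \eqref{eq:first}, \eqref{eq:continuity} and \eqref{eq:jacobian}, the
right side divided by $f_t$ has $\E_*$-expectation at most
$Ka\sqrt{n\Delta}$. Together with \eqref{eq:Nsmall}, this bounds the
required expectation by $K(a^{-1}+\sqrt{n\Delta})\le Kn^{3/8}$.
\end{proof}

Call a pair of distinct atoms $(c,c')$ in block $i$ \emph{admissible} if
\[
\E_\nu[\pi^h_{i,c}\pi^h_{i,c'}]\ge D^{-13}\qquad\text{and}\qquad
p_{i,c},\,p_{i,c'}\le1/5 .
\]

\begin{lemma}\label{lem:spread}
Let $t\le3/2$. Choose, in an $\F_t$-measurable way, a set $\mathcal G$ of
blocks and a pair $(c_i,c_i')$ admissible at time $t$ in each of them. Put
$v_i=\ip{x_{i,c_i}}{\mu_t}/D$. Then
\[
\E_*\frac{n^{-1/2}\sum_{i\in\mathcal G}|v_i|}{f_{t+w}}\le Kn^{-1/24}.
\]
\end{lemma}
\begin{proof}
Put $e_i=x_{i,c_i}-x_{i,c_i'}$. Let $p,p'$ be the two posterior
probabilities, and let $\dot p,\dot p'$ be their derivatives in $y$ in the
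direction $\delta$. The variable $\ip{x_c}{X_i}/D$ is within $1/n$ of the
indicator of $\{X_i=x_c\}$. By \eqref{eq:second}, on $\mathcal C$ and up to
errors $Kf_t/n$, we therefore have $v_i=\dot p$ and
\[
\frac{e_i^\top\Xi_tx_{i,c_i}}{D^2}=(1-2p+p')\dot p+p\dot p',\qquad
-\frac{e_i^\top\Xi_tx_{i,c_i'}}{D^2}=p'\dot p+(1-2p'+p)\dot p' .
\]
This system is uniformly diagonally dominant. Hence there are
$\F_t$-measurable vectors $r_i$, supported in block $i$, with $|r_i|\le K$
and $|v_i|\le e_i^\top\Xi_tr_i+Kf_t/n$. Let $\Gamma$ have rows $e_i^\top$
and let $R$ have columns $r_i$. Then $\|R\|\le K$, $\|R\|_F\le K\sqrt n$, and
\[
\sum_{i\in\mathcal G}|v_i|\le\tr(R\Gamma\Xi_t)+Kf_t .
\]
Admissibility gives
$\Gamma^\top\Gamma\preceq D^{13}\E_\nu\Sigma^h\preceq D^{13}\Sigma_t$. Thus
$\Gamma=\Gamma_1\Sigma_t^{1/2}$ with $\|\Gamma_1\|\le K$. For $\lambda>0$,
\[
\|\Sigma_t^{1/2}-(\Sigma_t+\lambda I)^{-1}\Sigma_t^{3/2}\|\le\sqrt\lambda .
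\]
Apply Lemma~\ref{lem:bridge} to a multiple of
$R\Gamma_1(\Sigma_t+\lambda I)^{-1}$, a matrix of norm at most $K/\lambda$.
This gives
$\E_*\sum_i|v_i|/f_{t+w}\le K(n^{3/8}/\lambda+\sqrt{n\lambda}+1)$. Take
$\lambda=n^{-1/12}$.
\end{proof}

Call block $i$ \emph{undecided} if two of its weights $\pi^0_{i,c}$ lie in
$[D^{-6},1/10]$, and let $(c_i,c_i')$ be the first such pair. These choices
depend only on $y_i$. Define
\[
\psi_i=\ip{x_{c_i}}{X_i}/D,\qquad\gamma_i=\Cov^0(Z_i,\psi_i),\qquad
\omega=\sqrt\beta+\bigl(\E_\nu\max_j|h_j|^2\bigr)^{1/2}.
\]
Then $|\gamma_i|\le1$. The tower property and a Gaussian maximal inequality
give $\E\omega_t^2\le K\beta$ at every time $t$.

\begin{lemma}\label{lem:active}
Fix $t\in[0,1]$, let $\mathcal G$ be the set of blocks undecided at time
$t$, and put $t_1=t+n^{-1/24}$. There is an event $\mathcal E$ of
probability at least $1-K\beta$ on which $\omega_t\le1$, all the selected
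pairs are admissible at times $t$ and $t_1$, and
\begin{equation}\label{eq:span}
\frac1n\sum_{i\in\mathcal G}\gamma_i\gamma_i^\top\succeq K^{-1}I_q .
\end{equation}
\end{lemma}
\begin{proof}
\emph{One block.} Let $s^2=Dt$, and consider a block of class
$\ell=\lfloor s^2/2\rfloor$. First suppose that $X_i$ is uniform on its
atoms. We claim that the block is undecided with probability at least $1/3$.

The unnormalized log-weights are $t\ip{x_c}{X_i}+g_c$, where the $g_c$ are
centered Gaussians of variance $s^2$ and correlation at most $1/n$. The
first term equals $s^2$ for the true atom, and otherwise has absolute value
at most one. The true atom has $g_c\le0$ with probability at least $1/2$,
and $\E\sum_ce^{g_c}\le40e^{s^2}$. The total weight is therefore at most
$Ce^{s^2}$ with probability at least $2/5$.

Divide the atoms into $20$ groups of size $\lceil e^\ell\rceil$. With
probability $1-o(1)$, each group contains an atom with
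$g_c\ge s^2-4\log D$. If $s^2\le2\log D$, any one atom suffices. Otherwise,
the Gaussian tail bound gives
\[
e^\ell\Pr(g_c\ge s^2-2\log D)\ge cD/(1+s)\ge c\sqrt D ,
\]
which settles the case of independent variables. By (T2), the correlations
lower the threshold by at most $2$, with probability $1-o(1)$. Thus, with
probability at least $1/3$, twenty normalized weights exceed $D^{-6}$. At
least ten of them are at most $1/10$, which proves the claim.

\emph{Spanning.} For an undecided block, \eqref{eq:coherence} gives
$\ip{\gamma_i}{O_iz_{c_i}}\ge D^{-7}$. Under the uniform law, $O_i$ is
independent of $y_i$. For blocks of class $\ell$, it follows that
\[
\E[\mathbf 1_{i\in\mathcal G}\gamma_i\gamma_i^\top]\succeq D^{-14}I_q/(3q).
\]
Under the actual law, condition on $h$ with $\max_j|h_j|\le1$; this bound
fails with probability at most $K\beta$. The pairs $(O_i,y_i)$ are then
independent, and each has density at least $e^{-2}$ with respect to its law
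in the uniform case. There are $n/D$ blocks of class $\ell$. Hence the left
side of \eqref{eq:span} has conditional mean at least $K^{-1}I_q$, and
mean-square Frobenius deviation at most $1/n$. By Chebyshev's inequality,
\eqref{eq:span} fails with conditional probability at most $K/n$.

\emph{Admissibility.} There are at most $40ne^D$ vectors $x_{i,c}$, so
\[
\E\max_{i,c}|\ip{x_{i,c}}{Y_{t_1}-Y_t}|\le Kn^{-1/48}\le K\beta .
\]
Outside probability $K\beta$, this maximum is at most $1/10$ and
$\omega_t,\omega_{t_1}\le1/100$. At either time, we then have
$\max_j|h_j|\le1/10$ with $\nu$-probability at least $0.99$. For such $h$,
each $\pi^h_{i,c}$ is within a factor $e^{0.4}$ of $\pi^0_{i,c}(t)$. Both
admissibility conditions follow.
\end{proof}

\begin{lemma}\label{lem:expand}
At any $y$, define the block-diagonal matrices $M=\kappa^0(X,Z,G)$ and
$S=\Cov^0(X,Z)$. Then
\begin{gather}
|\Sigma\delta-\Sigma^0\delta|+\|\kappa(U,U,G)-\kappa^0(U,U,G)\|_F
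\le K\omega|\delta|,\label{eq:zeroth}\\
\kappa(X,X,G)=\mathsf D+M\Lambda S^\top+S\Lambda M^\top+\mathsf R,
\label{eq:offdiag}
\end{gather}
where $\mathsf D$ is block diagonal and
$\|\mathsf R\|_F\le K\beta\omega|\delta|$.
\end{lemma}
\begin{proof}
Take $|\delta|=1$. Regard $\bar u=\E^hU$, $\bar g=\E^hG$, $V=\Cov^h(U)$ and
$a=\Cov^h(U,G)$ as functions of $h$. Conditioning on $h$ gives
\begin{align*}
\kappa(U,U,G)={}&\E_\nu\kappa^h(U,U,G)+\Cov_\nu(V,\bar g)\\
&+\Cov_\nu(a,\bar u)+\Cov_\nu(\bar u,a)+\kappa_\nu(\bar u,\bar u,\bar g).
\end{align*}
Block $j$ of each conditional cumulant depends only on $h_j$. Its first two
derivatives are cumulants of bounded vectors. Their Frobenius norms are at
most $K$, and at most $K|\delta_j|$ if $G$ occurs. We now use the
Poincar\'e inequality of Lemma~\ref{lem:moments}(i) repeatedly. It first
gives $\Var_\nu\bar g\le K\beta$ and $\Cov_\nu(\bar u)\preceq K\beta I$.

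The first two terms are block diagonal. The first is within $K\omega$ of
$\kappa^0(U,U,G)$. The second has Frobenius norm at most $K\beta$, because
$\Var_\nu\ip AV\le K\beta\|A\|_F^2$ for every matrix $A$. For the last
term, put $\tilde u=\bar u-\E_\nu\bar u$. For symmetric $A$,
\[
\Var_\nu(\tilde u^\top A\tilde u)\le K\beta\,\E_\nu|A\tilde u|^2
\le K\beta^2\|A\|_F^2 .
\]
That term therefore has Frobenius norm at most $K\beta^{3/2}$.

For the remaining terms, write $a=a(0)+\mathbf Mh+a_1$ and
$\bar u=\bar u(0)+\mathbf Sh+u_1$, where $\mathbf M=\kappa^0(U,Z,G)$ and
$\mathbf S=\Cov^0(U,Z)$. The Jacobians of block $j$ of $a_1$ and $u_1$ are
bounded by $K|\delta_j||h_j|$ and $K|h_j|$. Hence
$\tr\Cov_\nu(a_1)\le K\beta\omega^2$ and
$\|\Cov_\nu(u_1)\|\le K\beta\omega^2$. Also $\|\mathbf M\|_F\le K$ and
$\|\mathbf S\|\le K$. Now
\[
\Cov_\nu(a,\bar u)=\mathbf M\Cov_\nu(h)\mathbf S^\top
+\Cov_\nu(a_1,\bar u)+\Cov_\nu(\mathbf Mh,u_1).
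\]
Use $\|\Cov(F,F')\|_F^2\le\tr\Cov(F)\,\|\Cov(F')\|$ and
$\|\Cov_\nu(h)-\Lambda\|\le C\beta^2$. They show that this matrix is within
$K\beta\omega$ of $\mathbf M\Lambda\mathbf S^\top$, whose Frobenius norm is
at most $K\beta$. This proves \eqref{eq:offdiag} and the cumulant bound in
\eqref{eq:zeroth}. The other bound follows in the same way from
$\Cov(U,G)=\E_\nu a+\Cov_\nu(\bar u,\bar g)$.
\end{proof}

\begin{lemma}\label{lem:label}
For every $t\in[0,1]$, $\E_*[\|\Theta_t\|_F/f_{t+2w}]\le Kn^{-1/480}$.
\end{lemma}
\begin{proof}
Use the notation of Lemma~\ref{lem:active}; sums over $i$ run over
$\mathcal G$. The martingale $v_i(s)=\ip{x_{i,c_i}}{\mu_s}/D$, $s\ge t$, has
diffusion vector $\rho_i=\Xi_tx_{i,c_i}/D$ at time $t$. Put
\[
\alpha=n^{-1/2}\sum_i\bigl(|v_i(t)|+|\rho_i|\bigr).
\]

\emph{Step 1: $\alpha$ is small.} Let $\Delta=n^{-1/24}$ and
$g=(\zeta_{t_1}-\zeta_t)/\sqrt\Delta$. By \eqref{eq:continuity},
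\[
v_i(t_1)-v_i(t)=\sqrt\Delta\,\ip{\rho_i}g+r_i,\qquad
\E\Bigl[\sum_ir_i^2\Bigm|\F_t\Bigr]\le K\Delta^2f_t^2 .
\]
Apply Lemma~\ref{lem:spread} at times $t$ and $t_1$, keeping at each time
the selected pairs that are admissible. We obtain
\[
\E_*\Bigl[\mathbf 1_{\mathcal E}\,
\frac{n^{-1/2}\sum_i|\ip{\rho_i}g|}{f_{t+2w}}\Bigr]\le Kn^{-1/48}.
\]
Given $\F_t$, each event $|\ip{\rho_i}g|<2\lambda|\rho_i|$ has probability
at most $2\lambda$. If $\sum_i|\ip{\rho_i}g|<\lambda\sum_i|\rho_i|$, these
events occur for indices carrying at least half of $\sum_i|\rho_i|$. By
Markov's inequality, this has probability at most $4\lambda$. In that case
we use $n^{-1/2}\sum_i|\rho_i|\le Kf_t$. Taking $\lambda=n^{-1/96}$ gives
\begin{equation}\label{eq:alpha}
\E_*[\mathbf 1_{\mathcal E}\,\alpha/f_{t+2w}]\le Kn^{-1/96}.
\end{equation}

\emph{Step 2: $\alpha$ controls $\Theta_t$.} We claim that on
$\mathcal E\cap\mathcal C$,
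\begin{equation}\label{eq:Theta}
\|\Theta_t\|_F\le K\bigl(\alpha/\beta+\sqrt{\omega_t}\,f_t\bigr).
\end{equation}
Divide $\delta,G,M,v_i,\rho_i,\alpha$ and $\Theta$ by $f_t$, keeping the
same notation. The errors in \eqref{eq:second} become
$K/n\le K\beta\omega$.

Let $s_i^2=\Var^0G_i$, $\sigma=\mathbf 1\{X_i=x_{c_i}\}$ and
$\pi=\pi^0_{i,c_i}\ge D^{-6}$. Let $\bar G$ be the value of $G_i-\E^0G_i$ at
this atom, so that $|\bar G|\le K|\delta_i|$. Then
\[
\Cov^0(\sigma,G_i)=\pi\bar G,\qquad
\kappa^0(\sigma,G_i,G_i)=\pi\bar G^2-\pi s_i^2 .
\]
It follows that
$s_i^2\le K|\delta_i|\bigl(|\Cov^0(\sigma,G_i)|+|\kappa^0(\sigma,X_i,G_i)|\bigr)$.
By \eqref{eq:zeroth} and $|\sigma-\psi_i|\le1/n$, the bracket is at most
$|v_i|+|\rho_i|+\epsilon_i$, where $\sum_i\epsilon_i^2\le K\omega^2$. Since
$\sum_i|\delta_i|\le\sqrt n$, Cauchy--Schwarz gives
\begin{equation}\label{eq:own}
n^{-1/2}\sum_is_i\le K\sqrt{\alpha+\omega}.
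\end{equation}

Next apply \eqref{eq:offdiag} to $x_{i,c_i}/D$. There are error vectors
$\epsilon_i'$ with $\sum_i|\epsilon_i'|^2\le K\beta^2\omega^2$ such that,
for $j\ne i$, block $j$ of $\rho_i-\epsilon_i'$ equals
\[
\tfrac12\beta H_{ji}\bigl(M_j\gamma_i+S_j\,\kappa^0(Z_i,\psi_i,G_i)\bigr).
\]
Both $|\kappa^0(Z_i,\psi_i,G_i)|$ and $|M_i\gamma_i|$ are at most $Ks_i$.
Since $|H_{ji}|=n^{-1/2}$,
\[
n^{-1/2}\Bigl(\sum_{j=1}^n|M_j\gamma_i|^2\Bigr)^{1/2}
\le\frac2\beta\bigl(|\rho_i|+|\epsilon_i'|\bigr)+Ks_i .
\]
If $M\ne0$, the square root is at least
$\gamma_i^\top(\sum_jM_j^\top M_j)\gamma_i/\|M\|_F$. Sum over $i$, divide by
$\sqrt n$, and use \eqref{eq:span} and \eqref{eq:own}. This yields
\[
\|M\|_F\le K\bigl(\alpha/\beta+\omega+\sqrt{\alpha+\omega}\bigr).
\]
By \eqref{eq:zeroth}, $\|\Theta_t-M^\top\|_F\le K\omega$. Since
$\sqrt\alpha\le\alpha/\beta+\beta$ and $\sqrt\beta\le\omega\le1$, we obtain
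\eqref{eq:Theta}.

Finally, combine \eqref{eq:alpha} and \eqref{eq:Theta}, using
\eqref{eq:first} outside $\mathcal E$. The expectation is at most
$K(n^{-1/96}/\beta+\beta^{1/4}+\beta)\le Kn^{-1/480}$.
\end{proof}

We now iterate Lemma~\ref{lem:label} over $\sqrt D/2$ time intervals.

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
\emph{The labels control the drift.} Let $\Delta p_j$ be the difference
between the marginal posteriors of block $j$ at $Y'$ and $Y$. If
$|\phi_j|\le1$ and $\sum_ja_j^2=1$, Lemma~\ref{lem:moments}(ii) gives
$|\Cov(\sum_ja_j\phi_j(X_j),G)|\le2\sqrt Df$ at every $y$. Integrating from
$Y$ to $Y'$ yields $\sum_j\|\Delta p_j\|_1^2\le4Df^2$. In particular,
$|\chi_0|\le2\sqrt D\,\varepsilon_0$. By \eqref{eq:coherence}, the blocks of
$\mu$ and $\chi$ satisfy
$|\mu_j|^2/D\le|\chi_j|^2+\|\Delta p_j\|_1^2/(16D^2)$. Hence
\begin{equation}\label{eq:drift}
|\mu_t|\le\sqrt D\,|\chi_t|+f_t/2 .
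\end{equation}

\emph{The first increase.} At time zero, $\omega_0^2\le K\beta$, so the pair
$(1,2)$ is admissible in every block of class $0$. For these pairs,
$n^{-1/2}\sum_iv_i=\ip\theta{\mu_0}/D$. Admissibility also gives
\[
\theta^\top\Sigma_0\theta\ge D^{-13}\sum_{i:\,\ell(i)=0}
\ip\theta{x_{i,1}-x_{i,2}}^2\ge D^{-12}/4 .
\]
Thus $\ip\theta{\mu_0}\ge\varepsilon_0/K$ by \eqref{eq:second}.
Lemmas~\ref{lem:spread} and~\ref{lem:label}, with \eqref{eq:first}, now give
\[
\E_*\frac{\varepsilon_0}{f_w}\le Kn^{-1/24},\qquad
\E_*\int_0^1\frac{\|\Theta_s\|_F^2}{f_{s+2w}^2}\,ds\le Kn^{-1/480}.
\]
Fix $b$ so that both right sides are at most $D^{-4}$. On $\mathcal C$,
outside an event of probability $C/D$, we then have $f_w\ge12D\varepsilon_0$
and
\[
\int_0^t\|\Theta_s\|_F^2\,ds\le D^{-3}f_{t+2w}^2\qquad\text{for all }t\le1 .
\]

\emph{Doubling.} For each $\lambda=2^l\varepsilon_0$ with $0\le l\le6D$,
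stop $\chi$ when its quadratic variation first exceeds $D^{-3}\lambda^2$. By
Doob's inequality, the stopped martingale moves by $\lambda/(16\sqrt D)$
with probability at most $256D^{-2}$. Discard all these events, at total
cost $C/D$. Since $f_2\le e^{4D}\varepsilon_0$, each interval
$[f_{t+2w},2f_{t+2w}]$ contains one of the levels $\lambda$. Therefore
\[
|\chi_t-\chi_0|\le f_{t+2w}/(8\sqrt D)\qquad\text{for all }t\le1 .
\]
By \eqref{eq:drift}, $|\mu_t|\le2D\varepsilon_0+f_{t+2w}/8+f_t/2$.
Integrating and using the monotonicity of $f$ gives
\[
f_t\le6D\varepsilon_0+f_{t+2w}/4,\qquad t\le1 .
\]
Hence $f_{t+2w}\ge2f_t$ for $t\in[w,1]$. Applying this at
$t=w,3w,\ldots,1-w$ gives $f_2\ge2^{\sqrt D/2}\varepsilon_0=1$, which is
impossible on $\mathcal C$. We conclude that $\Pr(\mathcal C)\le C/D$, and so
$\E f_2\ge1/(2n)$.

\emph{The outputs.} By (L1), $\mu_t=\E[X^{Q_0}-X^{P_0}\mid\F_t]$. Consequently,
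\[
\frac1{2n}\le\E f_2\le\varepsilon_0+4\sqrt{nD}\,\Pr(X^{P_0}\ne X^{Q_0}).
\]
For large $D$, the probability is at least $n^{-2}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:stable} and~\ref{thm:chaos} and
Corollary~\ref{cor:policy}}\label{app:main}
Theorem~\ref{thm:stable} follows from Lemma~\ref{lem:cov} by a local
Gr\"onwall argument. For Theorem~\ref{thm:chaos}, we take independent copies
of the targets in Lemma~\ref{lem:amplify}. We then enlarge any disagreement
with a random code, using the soft-covering idea of \citet{Wyner1975}.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
(i) The proof uses only that the first error in \eqref{eq:errors} is at most
$\varepsilon$, so assume $\varepsilon>0$. Put
$J=\lfloor\log(1/\varepsilon)/(C_1\sqrt k)\rfloor$ for a large absolute
$C_1$. The claim is trivial if $J<1$. Otherwise let $S=\min(T,2^Jk)$.

By the theorems of Girsanov and Pinsker, the path laws of $Y$ and
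$\widehat Y$ are within $\varepsilon/2$ in total variation. The path
functional $e(y)=\int_0^S|\widehat m_t(y)-m^P(t,y_t)|dt$ satisfies
$\E e(Y)\le\sqrt S\varepsilon$. Hence
\[
\Pr\bigl(e(\widehat Y)>\sqrt\varepsilon\bigr)
\le\sqrt{S\varepsilon}+\varepsilon/2\le2e^{-J}.
\]
If $|v|\le1/3$, then $dP_{t,y+v}/dP_{t,y}\le e^{2/3}\le2$, and so
$\Sigma^P(t,y+v)\preceq2\Sigma^P(t,y)$. Until $|\widehat Y_t-Y_t|$ reaches
$1/3$, Gr\"onwall's inequality therefore gives
\[
|\widehat Y_t-Y_t|\le e(\widehat Y)\exp\Bigl(2\int_0^S\|\Sigma_s\|ds\Bigr),
\qquad t\le S .
\]
By Lemma~\ref{lem:cov}, with probability at least $1-5e^{-J}$ the right side
is at most $\sqrt\varepsilon\,e^{C\sqrt kJ}\le e^{-2J}<1/3$. Since
$m^P(S,\cdot)$ is $1$-Lipschitz and bounded,
\[
\E|m^P(S,\widehat Y_S)-m_S|\le Ce^{-J}.
\]
The functional $|g(y)-m^P(S,y_S)|$ takes values in $[0,2]$. Another change
of measure gives
\[
\E|\widehat X-m^P(S,\widehat Y_S)|\le\varepsilon+\eta+\E|m_S-X^P| .
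\]
Combining these bounds,
\[
\E|\widehat X-X^P|\le\varepsilon+\eta+Ce^{-J}+2\E|m_S-X^P| .
\]
If $S=T$, then $m_T-g(Y)=\E[X^P-g(Y)\mid\F_T]$, so $\E|m_S-X^P|\le2\eta$.
Otherwise Lemma~\ref{lem:cov} bounds this expectation by $C2^{-J/3}$. This
proves (i).

(ii) Let $r=W_1(P,Q)>0$. Since $k^{1/\sqrt k}$ is bounded, we may assume
that $r^{-1/4}\ge\max(k,2)$. Put $J=\lfloor\log_2r^{-1/4}\rfloor$ and
$T=2^Jk\le r^{-1/2}$. Regard $m^Q$ as a fitted denoiser for $P$, with output
$m^Q(T,Y^Q_T)$. By (L3) and $W_2^2\le2W_1$, we have
$\varepsilon^2\le2\sqrt r$.

Use (L1) with an optimal coupling of $P$ and $Q$ and the same $B$. For every
$1$-Lipschitz map $\phi$, this gives
\[
\bigl|\E|\phi(Y_T^P)-X^P|-\E|\phi(Y_T^Q)-X^Q|\bigr|\le(1+T)r\le2\sqrt r .
\]
Take $\phi=m^P(T,\cdot)$. The conditional-mean argument in (i) and
Lemma~\ref{lem:cov} yield
\[
\E|m^Q(T,Y^Q_T)-X^Q|\le2\E|m^P(T,Y_T^Q)-X^Q|\le Cr^{1/12}.
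\]
Taking $\phi=m^Q(T,\cdot)$ now gives $\eta\le Cr^{1/12}$. Part (i) and the
triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Let $P_1$ and $Q_1$ be the $5n^2$-fold products of $P_0$ and $Q_0$. Equation
\eqref{eq:sde} acts independently on the factors, so Lemma~\ref{lem:amplify}
gives
\[
\Pr(X^{P_1}\ne X^{Q_1})\ge0.99,\qquad
|\log(dQ_1/dP_1)|\le10n^2\sqrt{nD}\,\varepsilon_0 .
\]
Their common support $\mathcal S_1$ is finite and $1$-separated. Choose an
integer $R\ge D$, polynomial in $D$, that bounds its ambient dimension, its
squared radius and $\log|\mathcal S_1|$. Set
\[
T=10^4R,\qquad d'=R^3,\qquad a^2=1/(200T),\qquad N=\lceil e^{d'/100}\rceil .
\]
Assign to each $x\in\mathcal S_1$ a list of $N$ independent uniform words in
$\{\pm a\}^{d'}$. Let $P$ be the law of $(X,\xi)$, where $X\sim P_1$ and
$\xi$ is uniform on the list of $X$. Define $Q$ from $Q_1$ with the same
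lists. This leaves the likelihood ratio unchanged.

\emph{Choice of the code.} There are at most $e^{d'/50}$ words. By
Hoeffding's inequality, with probability $1-o(1)$ any two of them differ in
at least $d'/4$ coordinates, and so are at distance at least $a\sqrt{d'}$.

Let $\bar P$ be the product of $P_1$ and the uniform law on
$\{\pm a\}^{d'}$. Under $\bar P$, let $y$ denote the last $d'$ coordinates of
$Y_T$. A fixed word $\xi$ has likelihood ratio $\prod_j(1+\tanh(\xi_jy_j))$
with respect to the law of $y$. For an independent uniform $\xi$, the second
moment of this ratio is at most
\[
\bigl(1+a^2(T+a^2T^2)\bigr)^{d'}\le e^{d'/190}.
\]
Averaging over $N$ independent words gives expected $\chi^2$ divergence at
most $e^{d'/190}/N\le e^{-d'/250}$. By convexity and $\KL\le\chi^2$, the same
bound holds for the expectation of $\KL(Y_T^P\Vert Y_T^{\bar P})$. Fix a code
that has the separation property, and for which this divergence and its
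analogue for $Q$ are at most $10e^{-d'/250}$.

\emph{Comparison of the samplers.} Let $\widetilde Y$ and $\widetilde X$ be
the first components of $Y^P$ and $X^P$. Run $Y^{P_1}$ on the first component
of the seed. The first component of $m^{\bar P}$ is $m^{P_1}$, which is
$R$-Lipschitz. By (L3) and Gr\"onwall's inequality,
\[
\E|\widetilde Y_T-Y_T^{P_1}|\le e^{RT}\bigl(20Te^{-d'/250}\bigr)^{1/2}=o(1).
\]
By (L1), both $\widetilde Y_T/T-\widetilde X$ and $Y^{P_1}_T/T-X^{P_1}$ have
mean square at most $10^{-4}$. Since $\mathcal S_1$ is $1$-separated,
$\widetilde X=X^{P_1}$ with probability at least $0.99$. The same argument
applies to $Q$.

The first components of $X^P$ and $X^Q$ thus differ with probability at least
$0.97$. Their second components are then at distance at least $a\sqrt{d'}$.
The support has radius at most $(R+a^2d')^{1/2}\le2a\sqrt{d'}$, so rescaling
into $\mathbb B$ leaves a distance of at least $1/2$. The dimension is at most
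$D^C$, and the log-likelihood ratio is at most $e^{-c\sqrt D}$ in absolute
value. For a given large $d$, take the largest power $D$ of $4$ with
$D^C\le d$ and pad with zero coordinates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:policy}]
Part (i) follows from Theorem~\ref{thm:chaos} and from
Theorem~\ref{thm:stable}(ii) with $k=3d$ and $W_1\le2\TV$. Part (ii) follows
from Theorem~\ref{thm:stable} and the triangle inequality. For (iii), take
$P,Q$ from Theorem~\ref{thm:chaos}, put $x_0=2\exp(-d^c)$, and let
$\pi(\cdot\mid x)\propto(dQ/dP)^{x/x_0}P$. Its log-density is $1$-Lipschitz
in $x$. It equals $P$ at $0$ and $Q$ at $x_0$, so the ratio at $x_0$ is at
least $0.45/x_0$.
\end{proof}

\section{Auxiliary Results}\label{app:tools}
The following results are standard. For (T1), (T2) and (T4), see
\citet{BLM2013} and \citet{Ledoux2001}.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
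\item \emph{Gaussian concentration and Dudley's bound.} If $F$ is an
$L$-Lipschitz function of a standard Gaussian vector $g$, then
$\Pr(F>\E F+Lr)\le e^{-r^2/2}$. The same holds for a Brownian functional that
is $L$-Lipschitz along Cameron--Martin shifts. If a set $A\ni0$ of radius $r$
has $s$-covering numbers at most $(Cr/s)^k$ for $s\le r$, then
$\E\sup_{v\in A}|\ip gv|\le Cr\sqrt k$.
\item \emph{Slepian's inequality.} The maximum of standard Gaussians with
pairwise correlations at most $\rho\in[0,1]$ stochastically dominates
$\sqrt\rho\,g_0+\sqrt{1-\rho}\max_cg_c$, where $g_0$ and the $g_c$ are
independent standard Gaussians.
\item \emph{Brascamp--Lieb and Cram\'er--Rao inequalities}
\citep{BL1976}. If $0\prec A\preceq-\nabla^2\log\nu\preceq A'$ for constant
matrices $A,A'$, then $\Var_\nu F\le\E_\nu[\nabla F^\top A^{-1}\nabla F]$ and
$(A')^{-1}\preceq\Cov(\nu)\preceq A^{-1}$.
\item \emph{Efron--Stein inequality.} Under a product measure,
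$\Var F\le\frac12\sum_i\E(F-F^{(i)})^2$, where $F^{(i)}$ is obtained by
resampling block $i$.
\item \emph{Matrix Gaussian series} \citep{Tropp2012}. For symmetric
$p\times p$ matrices $\mathsf K_j$,
$\E\|\sum_jg_j\mathsf K_j\|^2\le C\log(2p)\|\sum_j\mathsf K_j^2\|$.
\item \emph{Gaussian integration by parts.} For a bounded smooth vector field
$V$ with bounded derivative,
$\E(\ip g{V(g)}-\tr\nabla V(g))^2\le\E|V|^2+\E\|\nabla V\|_F^2$.
\end{enumerate}

\end{document}
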